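# On the Exchange Rate between Rank and Heads in Attention Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One attention head of rank $d$ finds the nearest neighbor of a point in $\mathbb R^d$. Amsel, Yehudai and Bruna showed that heads of lower rank do this poorly when the keys are linear in the inputs and the heads are combined linearly. Language models, with their learned embeddings and MLPs, obey neither restriction. We drop both and determine the number of heads required, up to logarithmic factors in the exponent. Suppose the heads have rank $r\le cd$ and scores of magnitude at most $2^p$, where $\log d\lesssim p\lesssim d/\sqrt r$. For context lengths $d^5\le N\le 2^d$, the optimal number of softmax heads satisfies
$$\log H=\widetilde\Theta\Big(\min\Big\{\log N,\ \frac{d^2}{rp}\Big\}\Big).$$
On long contexts the relevant budget is therefore $r\cdot p\cdot\log H$, and it must be quadratic in $d$. The lower bound extends to several layers of cross-attention. It follows from a new theorem on large one-signed submatrices of low-rank matrices.

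## 1 Introduction

Transformers usually divide their embedding dimension $d$ among $H=d/r$ heads of rank $r$. This treats rank and heads as interchangeable at a linear rate. Amsel, Yehudai and Bruna [AYB24] showed that the true rate can be far worse. One full-rank head represents the nearest neighbor function, while a sum of rank-$r$ heads may need exponentially many terms.

Their proofs use the fact that a key is a linear projection of its token, and so discards $d-r$ coordinates. In a language model the embedding of each token is a free parameter, and MLPs act before and after attention. A key then need not discard anything: if $r=d/64$, each of its coordinates can encode 64 binary features. This leaves open whether low rank is a weakness of attention or only of linear embeddings. It also leaves open what the exchange rate really is.

We answer both questions. Keys, queries, values and the readout may be arbitrary functions. We keep the rank of the dot product, a bound $2^p$ on the scores, and some tolerance to error in the outputs of the heads. The weakness of low rank survives, and the trade-off is
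$$r\cdot p\cdot\log H\approx d^2.$$
A key has room for a whole binary token as soon as $rp\approx d$. The separation persists far beyond this point, because the head must also *compare* the query with the token through a single dot product.

### 1.1 Our Contributions

- In Section 4, we prove that $\exp(\Omega(\min\{d,d^2/(rp)\}))$ heads are necessary on long contexts, for any embeddings, positional encodings and MLPs. With polynomially bounded scores this is $\exp(\Omega(d/\log d))$, even when $r$ is a small constant fraction of $d$. The hard inputs come from a discrete vocabulary.
- In Section 5, we give the matrix theorem behind this bound. Suppose a rank-$r$ matrix with $p$-bit integer entries is negative on an $e^{-\ell}$ fraction of its entries, where $p\ge\log r$. Then it is negative throughout a submatrix of density $\exp(-O(r+p+\ell+\sqrt{rp\ell}))$. The earlier bounds we know of for this setting have $rp$ or $r\ell$ in the exponent.
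- In Section 6, we match the lower bound with a single layer, up to a factor $\log^2d$ in the exponent, whenever $\log d\lesssim p\lesssim d/\sqrt r$. In particular, the least possible product of the number of heads and the score range is $\exp(\widetilde\Theta(d/\sqrt r))$.

## 2 Related Work

**Limitations of low-rank attention.** Bhojanapalli et al. [BYR+20] and Sanford, Hsu and Telgarsky [SHT23] proved rank separations for a single head. The closest work to ours is [AYB24], which treats sums of heads. Its bounds hold on average and for just two target points. They require linear keys, a linear readout and a rotationally invariant distribution, and the authors ask what can be said about discrete data. Our bounds need none of these assumptions, but they are worst-case and use long contexts. Long contexts are unavoidable in our model, since $N$ heads can copy the entire input.

**Other trade-offs in attention.** Recent work studies the number of heads [RST26], numerical precision [CPA26], and the feature rank of nonnegative kernel attention [Opa26]. Many lower bounds, following [SHT23], count the bits that the heads pass to the query. Such a count cannot give our result, because the answer to a nearest neighbor query is only one token.

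**Submatrices of low-rank matrices.** Consider a rank-$r$ matrix with a $\delta$ fraction of negative entries. Geometric partitioning gives a negative submatrix of density $(\delta/r)^{O(r)}$ [APP+05, FPS16]. For attention this yields only $\log H\ge\Omega(d/r)-O(\log r)$. Square roots of the rank appear in Lovett's work on the log-rank conjecture [Lov16] and its refinements [ST23, HMST24]. These concern small entries or small averages. For example, [HMST24] finds constant submatrices of density $2^{-O(t\sqrt r)}$ when the entries lie in $\{0,\dots,t\}$. We need exponentially large entries and exponentially small $\delta$.

**Sources of the techniques.** Fixing tokens so that they absorb attention is an idea of Hahn [Hah20]. Lemma 10 adapts the discrepancy method of [LMSS07, Lov16, ST23]. The link between second variations of entropy and maximal correlation is classical [AG76, AGKN13]. Our construction adapts the reductions of Williams [Wil18] and Chen [Che18], which pack coordinates into integers, guess a packed inner product, and square the error.

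## 3 Setting and Notations

**Attention with learned embeddings.** The input consists of target points $x_1,\dots,x_N\in\mathbb S^{d-1}$ and a source point $y\in\mathbb S^{d-1}$.

**Definition 1.** A *network of rank $r$ and score range $2^p$* has $H$ heads in total, arranged in $L$ layers. Head $h$ has an arbitrary key map $k_h:\mathbb S^{d-1}\times[N]\to\mathbb R^r$ and an arbitrary value map $v_h:\mathbb S^{d-1}\times[N]\to[-1,1]^m$, for any $m$. Its query $q_h\in\mathbb R^r$ is an arbitrary function of $y$ and the outputs of earlier layers. We require that $|\langle q_h,k_h(x,i)\rangle|\le2^p$ always. The head outputs
$$o_h=\frac{\sum_i e^{\langle q_h,k_h(x_i,i)\rangle}\,v_h(x_i,i)}{\sum_i e^{\langle q_h,k_h(x_i,i)\rangle}}.$$
The network outputs an arbitrary function of $y,o_1,\dots,o_H$.

As in the lower bounds of [AYB24], this is cross-attention: the targets do not attend to one another.

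**Nearest neighbor function.** An input is *separated* if some target $x^*$ has inner product with $y$ at least $1/d$ larger than the target at every other position. A network *solves the problem with tolerance $\eta$* if its output is within distance $1/2$ of $x^*$ on every separated input. This must hold even if each $o_h$ is changed by up to $\eta$ per coordinate before it is passed on.

Some tolerance is necessary for the question to make sense. With $\eta=0$, one head with constant scores could pack a rounded copy of the whole context into a real number. Our lower bound allows any $\eta>0$. Our constructions achieve $\eta_0:=1/(20d^2)$.

**Notation.** We put $\Lambda:=\log_2(64d^5)$. The symbol $\widetilde\Theta$ hides powers of $\log d$.

## 4 Low-Rank Separation with Learned Embeddings

Full rank makes the problem easy, as observed in [AYB24].

**Fact 2 (Full-Rank Upper Bound).** *One head of rank $d$ and score range $d\ln(16dN)$ solves the problem with tolerance $\eta_0$. So does one layer of $N$ heads of rank one and score range $\ln(16dN)$.*

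Our main result is the following.

**Theorem 3 (Low-Rank Lower Bound).** *There is a universal constant $c>0$ with the following property. Let $1\le r\le cd$, $\log_2d\le p\le cd$ and $\eta>0$. Suppose a network of rank $r$ and score range $2^p$, with $L$ layers and $H$ heads, solves the problem with tolerance $\eta$ at some length $N\ge(32H\lceil1/\eta\rceil)^L$. Then*
$$H\ \ge\ \frac14\exp\Big(c\cdot\min\Big\{d,\ \frac{d^2}{rp}\Big\}\Big).$$
*This holds even if all inputs come from the vocabulary $\{\pm1/\sqrt d\}^d$.*

Both statements are proved in Appendix A. The depth and the tolerance affect only the length of the hard contexts. The value dimension and the sizes of the MLPs play no role.

**Proof intuition.** Call a token good for $y$ if $\langle x,y\rangle\ge0$, and bad otherwise. We fill the context with the bad tokens that the heads score most highly, and then insert one good token. A head can notice it only if it outscores every bad token at that position. Thus each head defines a matrix of rank at most $r+1$, indexed by $(x,y)$, that is negative only on good pairs. Some head must notice a $1/(4H)$ fraction of all pairs. By concentration of measure, every submatrix consisting of good pairs has density at most $e^{-d/4}$. It remains to show that a low-rank matrix with many negative entries has a large negative submatrix.

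## 5 One-Signed Submatrices of Low-Rank Matrices

Let $F$ be a finite real matrix whose rows and columns carry probability measures $\mu$ and $\nu$. A *rectangle* is a set $R=R_1\times R_2$ of entries, and its measure is $|R|=\mu(R_1)\nu(R_2)$. We use the factorization norm
$$\gamma(F)=\min\Big\{\max_x\|u_x\|\cdot\max_y\|v_y\|\ :\ F(x,y)=\langle u_x,v_y\rangle\Big\}.$$
It does not increase under restriction to a rectangle. By [LMSS07], a matrix of rank $r$ satisfies
$$\max|F|\le\gamma(F)\le\sqrt r\,\max|F|.\tag{1}$$

**Theorem 4 (One-Signed Rectangles).** *There is a universal constant $C$ with the following property. Suppose $F$ has rank at most $r$, that $\gamma(F)\le2^p$ with $p\ge1$, and that $\Pr_{\mu\times\nu}[F\le-1]\ge e^{-\ell}$. Then $F<0$ throughout some rectangle of measure at least*
$$\exp\big(-C\,(r+p+\ell+\sqrt{rp\ell}\,)\big).$$

The proof is in Appendix B. For comparison, rounding the factors of $F$ to a grid gives the exponent $O(\ell+rp)$ when $p\ge\log r$, and geometric partitioning gives $O(r\ell+r\log r)$. When $p=\ell\ge\sqrt r$, Theorem 4 improves both by a factor of $\sqrt r$.

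**Proof intuition.** Shrink the matrix gradually, counting one bit of cost each time its measure halves. Normalize so that $\gamma=1$, and fix a small $\varepsilon$.

If the mean of $F$ is well above $\varepsilon$, then the row and the column of a random negative entry are correlated. One bit then increases the density of negative entries by a factor $e^{\varepsilon}$. This can happen only $\ell/\varepsilon$ times.

Otherwise we lower the mean. As long as $F$ cannot be factored with much shorter vectors, one bit lowers the mean by about $1/r$. So within about $\varepsilon r$ bits, either $\gamma$ halves or the mean becomes negative. The first outcome occurs at most $p$ times. After the second, $O(r)$ further bits make every entry negative.

The total cost is about $\ell/\varepsilon+\varepsilon rp+r$, and we optimize $\varepsilon$. The difficulty is that the two kinds of step can undo each other. The proof avoids this by minimizing an entropy functional that accounts for both, and reading the conclusion from its second variation.

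## 6 Efficient Approximation Using Large Scores

The dependence on $p$ in Theorem 3 is real. Larger scores reduce the number of heads at the rate it allows.

**Theorem 5 (Low-Rank Upper Bound).** *Let $4\Lambda\le p\le d$, $rp\ge64d\Lambda$ and $N\le2^{d^5}$. There is a one-layer network of rank $r$ and score range $2^p$ that solves the problem with tolerance $\eta_0$ and has*
$$\log_2H\le\frac p2+\frac{2048\,d^2\Lambda^2}{rp}.$$

The construction uses no positional information, and its keys and queries are quadratic polynomials in the rounded coordinates. We split the coordinates into $g$ groups. Within a group we pack them into $w$ integers of $k$ digits each, so that $d\approx gwk$. Each head guesses the $g$ packed inner products and penalizes the squared error. Ignoring logarithms,
$$r\approx gw^2,\qquad p\approx k,\qquad \log H\approx gk,$$
and the product of these is $d^2$. The case $g=1$ is essentially the reduction of [Wil18, Che18]. Combining the two theorems gives the exchange rate.

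**Corollary 6.** *Let $d$ be large, $r\le cd$, $4\Lambda\le p\le cd/\sqrt r$ and $d^5\le N\le2^d$. Let $H^*$ be the least number of heads in a one-layer network of rank $r$ and score range $2^p$ that solves the problem with tolerance $\eta_0$. Then*
$$\Omega\Big(\min\Big\{\log N,\frac{d^2}{rp}\Big\}\Big)\le\log H^*\le O\Big(\min\Big\{\log N,\frac{d^2\log^2d}{rp}\Big\}\Big).$$
*If $N=2^d$ and $p\ge1$ may be chosen freely, the minimum of $H\cdot2^p$ is $\exp(\widetilde\Theta(d/\sqrt r))$.*

See Appendix C for the proofs. The construction stops improving at $g=1$, where $p\approx d/\sqrt r$. We expect that larger scores cannot help further.

**Conjecture 7.** *For $r\le cd$ and sufficiently long contexts, $\exp(\Omega(d/\sqrt r))$ heads are necessary whatever the score range.*

## 7 Conclusions and Limitations

The gap between low-rank and full-rank attention does not come from linear embeddings or from rotational symmetry. With arbitrary embeddings and MLPs, rank trades against the logarithm of the number of heads and the logarithm of the score range. The product of these three quantities must be of order $d^2$.

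Our lower bound is worst-case, and it does not cover attention among the targets. It needs $r\le cd$ for a small constant that we have not optimized. The exponents in Corollary 6 differ by a factor $\log^2d$. For $p\gg d/\sqrt r$ the bounds do not match, and Conjecture 7 remains open. The construction shows that the lower bound is sharp, but its scores are too large for practical use.

## A Proofs from Section 4

### A.1 Proof of Fact 2

Put $\tau=\ln(16dN)$. All our constructions use the same readout.

**Lemma 8.** *Let $v_h(x,i)=x$ in every head of a one-layer network. Suppose that on each separated input, some head scores $x^*$ at least $\tau$ above every other position. Then returning the perturbed $o_h$ with the largest inner product with $y$ solves the problem with tolerance $\eta_0$.*

*Proof.* The head in the hypothesis has $\langle o_h,y\rangle\ge\langle x^*,y\rangle-2Ne^{-\tau}$. Perturbation changes each inner product by at most $\eta_0\sqrt d$. So the exact output of the selected head falls short of $\langle x^*,y\rangle$ by at most $\xi=2Ne^{-\tau}+2\eta_0\sqrt d$. By separation, that head puts weight at most $d\xi$ on the other positions. The error is at most $2d\xi+\eta_0\sqrt d\le1/2$. ∎

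For Fact 2, use the single score $d\tau\langle x,y\rangle$, or the $N$ scores $\tau\mathbf 1[i=h]$.

### A.2 From Networks to Matrices

Give $\mathcal V=\{\pm1/\sqrt d\}^d$ the uniform measure. Recall that $x\in\mathcal V$ is bad for $y$ if $\langle x,y\rangle<0$. Since $d\ge1/c$, we may assume $d\ge15$.

**Lemma 9.** *Under the hypotheses of Theorem 3, there is a matrix $F$ on $\mathcal V\times\mathcal V$ of rank at most $r+1$, with $\max|F|\le2^{p+1}$, such that $F\ge0$ on all bad pairs and $\Pr[F\le-1]\ge1/(4H)$.*

*Proof.* Put $a=\lceil1/\eta\rceil$, $\omega=32Ha$ and $n_j=8a\,\omega^{L-j}$.

*Building a context.* Fix $y\in\mathcal V$. Begin with the bad token $-y$ at every position, and call all positions free. We process the layers $j=1,\dots,L$ in order and report an output for each head. The reports of earlier layers determine the queries $q_h(y)$ of layer $j$.

For each head $h$ of layer $j$, repeat the following $n_j$ times. Choose a bad token $x$ and a free position $i$ that maximize $\langle q_h(y),k_h(x,i)\rangle$, write $x$ at $i$, and freeze $i$. Let $\theta_h(y)$ be the last score chosen. Then $n_j$ frozen positions have score at least $\theta_h(y)$. Every bad token at a position that is still free has score at most $\theta_h(y)$.

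After treating all heads of the layer, report their exact outputs on the current context. In total, at most $Hn_1\le N/4$ positions are frozen.

*Inserting a token.* In the final context, write a good token $x$ at a free position $i$. The input is now separated, with $x^*=x$. Call $x$ *unnoticed* if $\langle q_h(y),k_h(x,i)\rangle<\theta_h(y)+1$ for all $h$. We claim that all reports are then still correct to within $\eta$.

Consider a head $h$ in layer $j$, and write $\theta=\theta_h(y)$. Let $n$ be the number of positions changed since its report. If $j<L$ then $n\le Hn_{j+1}+1$, and if $j=L$ then $n=1$. In both cases $n\le\omega^{L-j}$. Each changed position had score at most $\theta$ and now has score at most $\theta+1$. So each coordinate of the softmax numerator changes by at most $n(1+e)e^\theta$, and the denominator by at most $ne^{\theta+1}$. The denominator remains at least $n_je^\theta$, and outputs lie in $[-1,1]$. Hence each output coordinate changes by at most $n(1+2e)/n_j<\eta$, as claimed.

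The same reports are therefore admissible for all unnoticed $x$, and they lead to the same network output. So these tokens lie in one ball of radius $1/2$, and any two of them have inner product at least $1/2$. By Hoeffding's inequality they have measure at most $e^{-d/8}\le1/6$. At least half of $\mathcal V$ is good, so at least a third of $\mathcal V$ is noticed by some head.

*Choosing a matrix.* By averaging, some position $i$ stays free for at least $3/4$ of all $y$. For these $y$ put
$$F_h(x,y)=\theta_h(y)-\langle q_h(y),k_h(x,i)\rangle,$$
and for the others put $F_h(x,y)=0$. Each $F_h$ has the required rank and magnitude, and is nonnegative on bad pairs. At least a quarter of all pairs have $F_h\le-1$ for some $h$. We take the most frequent $h$. ∎

### A.3 Proof of Theorem 3

Take $F$ from Lemma 9. By (1), $\gamma(F)\le2^{3p}$. Apply Theorem 4 with $\ell=\ln(4H)$ to get a rectangle $R=R_1\times R_2$ on which $F<0$. It contains no bad pair, so the Hamming distance between $R_1$ and $-R_2$ is at least $d/2$.

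Let $s$ be the mean Hamming distance from a uniform point to $R_1$. The bounded differences inequality gives
$$|R|\le\exp\big(-2s^2/d\big)\cdot\exp\big(-2(d/2-s)_+^2/d\big)\le e^{-d/4}.$$
Therefore
$$C\big(r+1+3p+\ell+\sqrt{3(r+1)p\ell}\,\big)\ge d/4.$$
For small $c$, this gives $\ell+\sqrt{6rp\ell}\ge d/(8C)$. Decreasing $c$ if necessary, we get $\ell\ge c\min\{d,d^2/(rp)\}$. ∎

## B Proofs from Section 5

Appendix B.1 treats matrices with negative mean. Appendix B.2 introduces the entropy functional, and Appendix B.3 studies its minimizers. Appendix B.4 proves Theorem 4.

Given distributions $\alpha$ on rows and $\beta$ on columns, we view $F$ as the operator $L^2(\beta)\to L^2(\alpha)$ with $(Fg)(x)=\mathbb E_{y\sim\beta}F(x,y)g(y)$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values and $\|F\|_*$ for their sum. We use three standard facts.

- $\|F\|_*\le\gamma(F)$, and $\sum_j|\langle f_j,Fg_j\rangle|\le\|F\|_*$ for orthonormal systems $(f_j)$ and $(g_j)$.
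- On the supports of $\alpha$ and $\beta$, the singular value decomposition gives $F(x,y)=\langle u_x,v_y\rangle$, where the $i$th coordinates of $u_x$ and $v_y$ both have second moment $\sigma_i$.
- (Grothendieck's inequality.) For every matrix $G$,
$$\mathbb E_{\alpha\times\beta}[FG]\le2\gamma(F)\max_{f,g}\mathbb E_{\alpha\times\beta}[f(x)g(y)G(x,y)],$$
where $f$ and $g$ take values in $\{\pm1\}$.

### B.1 Matrices with Negative Mean

**Lemma 10.** *Suppose $F$ has rank at most $r$, $\gamma(F)\le1$ and $\mathbb E_{\alpha\times\beta}F\le-1/r$. Then $F<0$ on a rectangle of $(\alpha\times\beta)$-measure at least $\frac14e^{-1200r}$.*

*Proof.* Put $K_0=1200$, and measure rectangles by $\alpha\times\beta$. For a rectangle $R$ of positive measure on which $F$ is not identically zero, let
$$\rho(R)=-\mathbb E[F\mid R]\,/\,\gamma(F|_R)\le1.$$
Choose $R$ to maximize $\ln|R|+K_0r\rho(R)$. The whole matrix has value at least $K_0$, so $\rho(R)\ge1/r$ and $|R|\ge e^{-K_0r}$. Condition on $R$ and rescale so that $\gamma(F|_R)=1$. The mean is now $m=-\rho(R)\le-1/r$.

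Suppose a subrectangle $R'$ has relative measure $a$ and mean $m'<m$. Then $\rho(R')\ge-m'$, so maximality gives
$$a(m-m')\le\frac{a\ln(1/a)}{K_0r}\le\frac1{2K_0r}.$$
Thus $F-m$ has integral at least $-1/(2K_0r)$ on every subrectangle. Any split of the rows and of the columns produces four such integrals with sum zero. Their absolute values therefore sum to at most $3/(K_0r)$.

By Grothendieck's inequality, $\mathbb E(F-m)^2=\mathbb E[F(F-m)]\le6/(K_0r)$. Since $F-m$ has rank at most $2r$, we get $\|F-m\|_*\le\sqrt{12/K_0}=1/10$. Keep the rows and columns whose vectors in the singular value factorization have squared norm at most $1/5$. By Markov's inequality, this leaves a subrectangle $R'$ of relative measure at least $1/4$ with $\gamma((F-m)|_{R'})\le1/5$.

If $m<-1/5$, then $F<0$ on $R'$ and we are done. Otherwise $\gamma(F|_{R'})\le2/5$, while the mean on $R'$ is at most $m+12/(K_0r)\le0.99m$. Hence $\rho(R')\ge2\rho(R)\ge\rho(R)+1/r$. Since $K_0>\ln4$, this contradicts maximality. ∎

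### B.2 An Entropy Functional

We may assume that $\mu$ and $\nu$ have full support. Fix $\varepsilon\in[1/r,1]$ and put
$$A=10^8,\qquad K=10^5A,\qquad\lambda=\varepsilon^2r,\qquad\kappa=A\varepsilon r,\qquad j_0=\lceil400A\lambda\rceil.$$
Note that $\lambda\ge\varepsilon$ and $\varepsilon\kappa=A\lambda$.

Let $\pi$ be a distribution on entries $(x,y)$, with marginals $\alpha$ and $\beta$. Let $I(\pi)$ be the mutual information of $x$ and $y$, in nats. Define
$$D(\pi)=\mathrm{KL}(\alpha\|\mu)+\mathrm{KL}(\beta\|\nu),\qquad\Psi(\pi)=I(\pi)+\varepsilon D(\pi),\qquad m(\pi)=\mathbb E_{\alpha\times\beta}F.$$
We have $I(\pi)+D(\pi)=\mathrm{KL}(\pi\|\mu\times\nu)$. If $\pi$ is supported in a rectangle $R$, then
$$|R|\ge e^{-D(\pi)}\ge e^{-\Psi(\pi)/\varepsilon}.\tag{2}$$

**Lemma 11.** *If $W=(W_1(x),W_2(y))$ takes at most $n$ values, then $\mathbb E_W\Psi(\pi\mid W)\le\Psi(\pi)+2\varepsilon\ln n$.*

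*Proof.* The chain rule gives $I(x;y)\ge I(x;y\mid W_1)\ge I(x;y\mid W_1,W_2)$. Also, $\mathbb E_WD(\pi\mid W)=D(\pi)+I(x;W)+I(y;W)\le D(\pi)+2\ln n$. ∎

### B.3 Second Variation

**Lemma 12.** *Suppose $F$ has rank at most $r$ and $\gamma(F|_R)\le1$. Let $S\subseteq R$ be a nonempty set of entries on which $F\le0$.*

1. *If $\pi$ minimizes $\Psi$ among distributions on $S$, then $m(\pi)\le2\varepsilon$.*
2. *If $\pi$ minimizes $\Psi+\kappa m$ among distributions on $S$ and $m(\pi)\ge-4\varepsilon$, then the singular values of $F$ with respect to the marginals of $\pi$ satisfy $\sum_{i>2j_0}\sigma_i\le1/64$.*

*Proof.* Let $\pi$ minimize $\Psi+\kappa'm$, where $\kappa'\in\{0,\kappa\}$. Define $(Tg)(x)=\mathbb E_\pi[g(y)\mid x]$ on mean-zero functions. Let $1\ge t_1\ge t_2\ge\cdots$ be the nonzero singular values of $T$, with singular functions $f_j,g_j$. Then
$$\frac{\pi(x,y)}{\alpha(x)\beta(y)}=1+\sum_jt_jf_j(x)g_j(y).$$
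Writing $F_j=\langle f_j,Fg_j\rangle$, we obtain
$$m(\pi)+\sum_jt_jF_j=\mathbb E_\pi F\le0,\qquad\sum_j|F_j|\le1.\tag{3}$$

Take mean-zero $f,g$ and put $\zeta(x,y)=f(x)+g(y)$. For small $|s|$, the measure $(1+s\zeta)\pi$ is a distribution on $S$. Its marginals are $(1+sf')\alpha$ and $(1+sg')\beta$, where $f'=f+Tg$ and $g'=g+T^*f$. We have $\Psi=\mathrm{KL}(\pi\|\mu\times\nu)-(1-\varepsilon)D$, and the second derivative of $\Psi+\kappa'm$ at $s=0$ is nonnegative. This says
$$\mathbb E_\pi\zeta^2-(1-\varepsilon)\big(\|f'\|^2+\|g'\|^2\big)+2\kappa'\langle f',Fg'\rangle\ge0.\tag{4}$$
Substitute $f=f_j$, $g=g_j$ and divide by $2(1+t_j)^2$:
$$\kappa'F_j\ge\frac{t_j}{1+t_j}-\varepsilon\ge\frac{t_j}2-\varepsilon.\tag{5}$$

If $\kappa'=0$, then (5) gives $t_j\le2\varepsilon$, and (3) proves part 1.

Now let $\kappa'=\kappa$. By (3), $\sum_jt_jF_j\le4\varepsilon$, and the terms with $t_j\le4\varepsilon$ contribute at least $-4\varepsilon$. By (5), each other term is at least $t_j^2/(4\kappa)$. Hence $\sum_{t_j>4\varepsilon}t_j^2\le32\varepsilon\kappa$. Setting $t_j=0$ beyond the rank of $T$, we conclude that
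$$t_j\le\tau_j:=10\varepsilon\sqrt{Ar/j}\qquad\text{for }j\le r.$$

Fix $j$ with $j_0\le j\le r$, so that $\varepsilon\le\tau_j\le1/2$. Let $U$ be the space of mean-zero row functions orthogonal to the $f_i$ with $i<j$. Define $V$ likewise for columns. The operator $\mathbf T(f,g)=(Tg,T^*f)$ preserves $U\oplus V$, and there it is self-adjoint with norm at most $\tau_j$. So any unit vectors $f'\in U$ and $g'\in V$ arise from some $f,g$, and
$$\mathbb E_\pi\zeta^2=\big\langle(f',g'),(1+\mathbf T)^{-1}(f',g')\big\rangle\le\frac2{1-\tau_j}\le2+4\tau_j.$$
Applying (4) to $(f',\pm g')$ gives $\kappa|\langle f',Fg'\rangle|\le2\tau_j+\varepsilon\le3\tau_j$.

Both $U$ and $V$ have codimension at most $j$. So $F$ differs from its compression to these spaces by an operator of rank at most $2j$, and
$$\sigma_{2j+2}\le\sigma_{2j+1}\le\frac{3\tau_j}\kappa=\frac{30}{\sqrt{Arj}}.$$
Since $\sigma_i=0$ for $i>r$, summing over $j$ gives $\sum_{i>2j_0}\sigma_i\le120/\sqrt A\le1/64$. ∎

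### B.4 Proof of Theorem 4

Let $E=\{F\le-1\}$. Choose a rectangle $R$ and a distribution $\pi_0$ on $E\cap R$ to minimize
$$\Psi(\pi_0)+K\lambda\log_2\gamma(F|_R).\tag{6}$$
The minimum exists by compactness. Put $J=\Psi(\pi_0)$ and $S=E\cap R$. Every distribution on $S$ has $\Psi\ge J$. One candidate in (6) is the whole matrix, with $\mu\times\nu$ conditioned on $E$. Since $\gamma(F|_R)\ge1$, it follows that
$$J\le\ell+K\lambda p.\tag{7}$$

We claim that $F<0$ on some rectangle of measure at least $\exp(-2J/\varepsilon-Kr)$. Suppose not. Keep $S$ fixed and rescale $F$ so that $\gamma(F|_R)=1$. We will find a pair that improves (6).

**Step 1: the mean is never very negative.** Let $\pi$ be a distribution on $S$, and put $\Delta=\Psi(\pi)-J$. We show that
$$m(\pi)\ge-2\varepsilon-\frac\Delta{4\kappa}.\tag{8}$$

Put $z=J/\varepsilon+16Ar$, and call a row *heavy* if $\alpha(x)>e^z\mu(x)$. Let $w$ be the $\alpha$-mass of the heavy rows. Conditioned on a heavy row we have $D\ge z$, and so $\Psi\ge J+16\kappa$. Conditioned on a light row we have $\Psi\ge J$. Lemma 11 gives $w\le(\Delta+2\varepsilon)/(16\kappa)$. The mass $w'$ of heavy columns, defined in the same way, obeys the same bound.

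If $w+w'\ge1/2$, then $m(\pi)\ge-1\ge-2(w+w')$. Otherwise, condition $\alpha$ and $\beta$ on being light. The resulting distributions are bounded by $2e^z\mu$ and $2e^z\nu$. If $F$ had mean at most $-1/r$ under their product, Lemma 10 would give a negative rectangle of $(\mu\times\nu)$-measure at least
$$\tfrac1{16}e^{-1200r-2z}\ge\exp(-2J/\varepsilon-Kr).$$
We assumed there is none, so $m(\pi)\ge-1/r-(w+w')$. In both cases $m(\pi)\ge-1/r-(\Delta+2\varepsilon)/(4\kappa)$. This implies (8), because $\varepsilon\ge1/r$.

**Step 2: a near-minimizer with a small spectral tail.** Let $\pi$ minimize $\Psi+\kappa m$ on $S$. Comparing with $\pi_0$ and using Lemma 12(1), we get $\Delta+\kappa m(\pi)\le2\varepsilon\kappa$. Together with (8), this gives
$$\Delta\le6A\lambda\qquad\text{and}\qquad m(\pi)\ge-4\varepsilon.$$
So Lemma 12(2) applies. On the supports of the marginals of $\pi$ we can write
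$$F(x,y)=\langle u_x,v_y\rangle+\langle u'_x,v'_y\rangle.$$
Here $u_x,v_y\in\mathbb R^{2j_0}$ have mean squared norm at most $1$, and $u'_x,v'_y$ have mean squared norm at most $1/64$.

**Step 3: halving the norm.** Call a row *regular* if $\|u_x\|^2\le8$ and $\|u'_x\|^2\le1/8$, and define regular columns in the same way. By Markov's inequality, both $x$ and $y$ are regular with $\pi$-probability at least $1/2$.

By the volume bound for nets, the ball of radius $3$ in $\mathbb R^{2j_0}$ can be divided into at most $601^{2j_0}$ cells of diameter at most $1/50$. Let $W_1(x)$ be the cell of $u_x$ if $x$ is regular, and a special symbol otherwise. Define $W_2(y)$ likewise. Then $W$ takes at most $e^{26j_0}$ values, and Lemma 11 gives
$$\mathbb E_W\big[\Psi(\pi\mid W)-J\big]\le6A\lambda+52\varepsilon j_0.$$
Every term in this average is nonnegative, and $\varepsilon j_0\le401A\lambda$. So some pair of cells defines a rectangle $R'\subseteq R$ of regular rows and columns for which $\pi'=(\pi\mid R')$ satisfies
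$$\Psi(\pi')\le J+12A\lambda+104\varepsilon j_0<J+K\lambda.\tag{9}$$

Fix $(x_0,y_0)\in R'$ and put $a=\langle u_{x_0},v_{y_0}\rangle$. On $R'$,
$$F(x,y)-a=\langle u_x-u_{x_0},v_y\rangle+\langle u_{x_0},v_y-v_{y_0}\rangle+\langle u'_x,v'_y\rangle.$$
Hence $\gamma((F-a)|_{R'})\le\frac3{50}+\frac3{50}+\frac18\le\frac14$.

By (2) and (9), $|R'|\ge\exp(-J/\varepsilon-Kr)$. By our assumption, $R'$ therefore contains a nonnegative entry. It also meets $S$, so it contains a negative entry. Thus $|a|\le1/4$ and $\gamma(F|_{R'})\le1/2$. In view of (9), the pair $(R',\pi')$ strictly improves (6). This contradiction proves the claim.

**Choice of $\varepsilon$.** By the claim and (7), there is a negative rectangle of measure at least
$$\exp\big(-2\ell/\varepsilon-2K\varepsilon rp-Kr\big).$$
Let $\varepsilon$ be the point of $[1/r,1]$ closest to $\sqrt{\ell/(rp)}$. If that number lies in the interval, then $\ell/\varepsilon+\varepsilon rp=2\sqrt{rp\ell}$. If it is above the interval, the sum is at most $2\ell$. If it is below, the sum is at most $2p$. ∎

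## C Proofs from Section 6

### C.1 Proof of Theorem 5

**Rounding.** Let $M=4d^2$, and let $\hat x$ be $Mx$ rounded to the nearest integer vector. Then
$$\big|\langle\hat x,\hat y\rangle/M^2-\langle x,y\rangle\big|\le\frac{\sqrt d}M+\frac d{4M^2}<\frac1{2d}.$$
So on a separated input, $x^*$ is the unique maximizer of $\langle\hat x_i,\hat y\rangle$. Put $b=4dM^2=2^\Lambda$.

**Parameters.** Let $k=\lfloor p/(4\Lambda)\rfloor$ and $n=\lceil d/k\rceil$. The hypotheses give $n\le16d\Lambda/p\le r/4$. Put
$$w=\min\{n,\lfloor r/(4n)\rfloor\},\qquad g=\lceil n/w\rceil.$$
Then $gwk\ge d$, $g\le d$, and $2gw^2\le4nw\le r$. Moreover, either $g=1$ or $g\le16n^2/r$.

**Packing.** Pad with zeros and index the coordinates by $(s,a,j)\in[g]\times[w]\times\{0,\dots,k-1\}$. Define
$$X_{s,a}=\sum_j\hat x_{s,a,j}\,b^j,\qquad Y_{s,a}=\sum_j\hat y_{s,a,j}\,b^{k-1-j},\qquad P_s(x,y)=\sum_aX_{s,a}Y_{s,a}.$$
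Expand $P_s$ in powers of $b$. Every coefficient has absolute value at most $dM^2=b/4$. So the integer $P_s$ determines these coefficients, and $|P_s|\le b^{2k-1}/2$. The coefficient of $b^{k-1}$ is the inner product of $\hat x$ and $\hat y$ over group $s$. Thus $P=(P_1,\dots,P_g)$ determines $\langle\hat x,\hat y\rangle$.

**Heads.** For each $h\in\mathbb Z^g$ with $\|h\|_\infty\le b^{2k-1}/2$, take a head with score
$$\tau\sum_s\big(2h_sP_s-P_s^2\big)=\tau\|h\|^2-\tau\|P-h\|^2,\qquad\tau=\ln(16dN).$$
This is a dot product whose key lists the numbers $X_{s,a}$ and $X_{s,a}X_{s,a'}$. Its rank is at most $g(w+w^2)\le r$. Since $\tau\le b$ and $g\le b$, its magnitude is at most $b^{4k}\le2^p$.

Consider the head $h=P(x^*,y)$. Every other target has a different value of $P$, so its score is smaller by at least $\tau$. Lemma 8 now applies. Finally,
$$\log_2H\le2kg\Lambda\le\frac{pg}2\le\frac p2+\frac{8pn^2}r\le\frac p2+\frac{2048\,d^2\Lambda^2}{rp}.\qquad∎$$

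### C.2 Proof of Corollary 6

For the lower bound, if $N\ge640d^2H^*$, apply Theorem 3 with $L=1$ and use $\log_2N\le d$. Otherwise $H^*>N/(640d^2)\ge\sqrt N$ for large $d$.

For the upper bound, Fact 2 gives $H^*\le N$. If $rp<64d\Lambda$, this suffices, because then $d^2\log^2d/(rp)=\Omega(d)$. Otherwise apply Theorem 5 and note that $p\le d^2/(rp)$.

For the last statement, put $p_0=cd/\sqrt r$. At $p=p_0$, the bounds just proved give $\log(H^*2^{p_0})=\widetilde\Theta(d/\sqrt r)$. A network with $p\le p_0$ also has score range $2^{p_0}$, so it needs $\exp(\Omega(d/\sqrt r))$ heads. A network with $p>p_0$ already has $2^p=\exp(\Omega(d/\sqrt r))$. ∎
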